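# Estimating the error variance in nonparametric regression by matching on an unknown index

Claude

*Autonomous unpublished manuscript*

**Abstract.** Covariate-matched U-statistics estimate the error variance efficiently if the covariate is real and the regression function is Hölder with exponent $\beta>1/4$. We let the data decide which observations to match. For bounded regression functions, and errors that are independent of the covariates and have a finite fourth moment, we prove an oracle inequality that holds for every covariate distribution. We apply it to regression functions $f\circ g$ on $[0,1]^d$, with an unknown link $f$ of smoothness $\beta\le 1$ and an unknown $q$-dimensional index $g$ of smoothness $\gamma\ge1$. Our estimator differs from the average of the squared errors by $O_p(n^{-4\beta/(4\beta+D)})$, where $D=\min\{d,\ d/\gamma+\max(q,d/\gamma)\}$. No estimator attains a larger exponent uniformly over this class, even for uniform covariates and normal errors. The threshold for root-$n$ estimation is therefore $\beta=D/4$. For a real index and $\gamma>d\ge2$ it equals $1/4+d/(4\gamma)$.

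*AMS subject classifications.* Primary 62G08; secondary 62G20, 62C20.

*Key words and phrases.* Covariate-matched U-statistic, i.i.d. representation, composite function, model selection, minimax rate, local nondeterminism.

## 1. Introduction

Suppose that $Y_i=r(X_i)+\varepsilon_i$, $i=1,\dots,n$, where the pairs $(X_i,\varepsilon_i)$ are independent copies of $(X,\varepsilon)$. The error $\varepsilon$ is centered, independent of $X$, and has a finite fourth moment. The function $r$ and the distributions of $X$ and $\varepsilon$ are unknown. We look for estimators of $\sigma^2=E\varepsilon^2$ with the i.i.d. representation
$$\hat\sigma^2=\frac1n\sum_{i=1}^n\varepsilon_i^2+o_p(n^{-1/2}).\tag{1.1}$$
Such an estimator is asymptotically normal and, to first order, as good as if the errors had been observed.

There are two standard approaches. The first averages $(Y_i-Y_j)^2/2$ over pairs with close covariates. Müller, Schick and Wefelmeyer (2003, Theorem 2) obtain (1.1), and hence efficiency, in this way. They assume that $X$ has a continuous positive density on $[0,1]$ and that $r$ is Hölder with exponent $\beta\in(1/4,1]$. In dimension $d$ the critical exponent is $d/4$. Below it, and for $\beta\le1$, the minimax rate is $n^{-4\beta/(4\beta+d)}$; see Robins, Li, Tchetgen and van der Vaart (2008), Shen, Gao, Witten and Han (2020) and Aronow and Lopatto (2026). The last paper lets the error distribution depend on the covariate and also finds the minimax exponent for $\beta>1$. For that case see also Dobriban, Mukherjee, Robins and Wang (2026). In all these papers it is known in advance which covariate values are to be regarded as close.

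The second approach averages squared residuals, as in Hall and Marron (1990). It can exploit unknown structure of $r$. With residuals from an independent fit, however, its bias is the squared error of the fit, so $r$ must be estimated at the rate $o(n^{-1/4})$.

We show that one can learn which observations to match even when $r$ cannot be estimated that well. Our main example is the following. Let $0<\beta\le1\le\gamma$, $H>0$ and $q\in\{1,\dots,d\}$. Write $\mathcal G_\gamma$ for the Hölder unit ball of order $\gamma$ on $[0,1]^d$. Its members have partial derivatives of orders $0,\dots,\lceil\gamma\rceil-1$ bounded by one, and those of the highest order are Hölder with exponent $\gamma-\lceil\gamma\rceil+1$ and constant one. Let $\mathcal R$ consist of all functions
$$r=f\circ g,\qquad g=(g_1,\dots,g_q)\in\mathcal G_\gamma^q,\qquad |f(y)-f(y')|\le H|y-y'|^\beta\quad(y,y'\in\mathbb R^q).$$
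One would like to match on $g(X)$, but $g$ is unknown. We prove that the problem has the effective dimension
$$D=\min\Big\{d,\ \frac d\gamma+\max\Big(q,\frac d\gamma\Big)\Big\}.$$
If $\beta>D/4$, then (1.1) holds for an estimator that uses no knowledge of $\beta,\gamma,q,H$ or the covariate distribution. If $\beta<D/4$, then no estimator is uniformly root-$n$ consistent, even for uniform covariates and normal errors. The case $d=q=1$ gives the conclusion of Müller, Schick and Wefelmeyer without their condition on the covariate.

For comparison, matching on $X$ requires $\beta>d/4$. Estimation of composite functions is studied by Juditsky, Lepski and Tsybakov (2009), Baraud and Birgé (2014) and Schmidt-Hieber (2020). The $L_2$ risk bounds in the last two papers make the bias of a residual-based estimator negligible if $\beta>\max(q,d/\gamma)/2$. Our threshold is below both of these whenever $d/\gamma<\min(q,d-q)$. For $q=1$, $d=4$ and $\gamma=8$, the three thresholds are $1$, $1/2$ and $3/8$. For $q=1$ and $\gamma\to\infty$, ours tends to $1/4$ in every dimension.

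In Section 2 we choose a partition of the covariate space on one half of the sample, match within its cells on the other half, and prove an oracle inequality. Several ingredients have precedents. The sample splitting follows Schick (1986) and Fan, Guo and Hao (2012). Nearest-neighbor variance estimates are used to select variables by Eirola et al. (2008); see also Devroye, Györfi, Lugosi and Walk (2018). The closest relative of our inequality is due to Laurent and Massart (2000), from whom we take the form of the penalty. They estimate a quadratic functional in Gaussian noise of known level. Here the error distribution is unknown, only four moments are assumed, and there may be more cells than observations.

In Section 3 we construct partitions for $\mathcal R$ and obtain the remainder $O_p(n^{-4\beta/(4\beta+D)})$ in (1.1). In Section 4 we prove that this exponent is optimal. The lower bound determines the exponent only and does not decide whether (1.1) is attainable at $\beta=D/4$. Our estimator searches over nets of $\mathcal G_\gamma^q$, and we make no claim of computational efficiency.

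The letters $c$ and $C$ denote positive constants whose values may change from line to line.

## 2. The behavior of the U-statistic with a selected partition

In this section $X$ takes values in an arbitrary measurable space.

**Assumption 1.** For some constant $B$ we have $E\varepsilon=0$, $E\varepsilon^4\le B^4$, and $|r(x)-r(x')|\le B$ for all $x,x'$.

**Assumption 2.** We are given a countable family of non-random measurable partitions $\mathcal P_m$ of the covariate space, which may depend on $n$. The partition $\mathcal P_m$ has at most $k_m<\infty$ cells and carries a number $L_m\ge1$, and $\Sigma=\sum_m e^{-L_m}$ is finite.

Let $n\ge4$ and $N=\lfloor n/2\rfloor$. Split the first $2N$ observations into two halves. Consider one half, indexed by $1,\dots,N$, and a partition $\mathcal P$ with at most $k$ cells. Let $N_A$ be the number of covariates of this half in the cell $A$, and set
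$$M_A=N_A\mathbf 1[N_A\ge2],\qquad M=\sum_A M_A .$$
We call an observation *matched* if it shares its cell with another one, so that $M$ observations are matched. Put $W_{ij}=1/(N_A-1)$ if $i\ne j$ and $X_i,X_j$ lie in the same cell $A$, and $W_{ij}=0$ otherwise. Define
$$U(\mathcal P)=\frac1M\sum_{i,j}W_{ij}\,\frac12(Y_i-Y_j)^2,\qquad S(\mathcal P)=\frac1M\sum_{i,j}W_{ij}\big(1-e^{-(Y_i-Y_j)^2/2}\big),$$
with both equal to zero if $M=0$. The first is a covariate-matched U-statistic. The second is a bounded version, which we use for selection.

For a constant $K$, let $\hat m$ minimize
$$S(\mathcal P_m)+K\pi_m,\qquad \pi_m=\frac{\sqrt{k_mL_m}+L_m}{N},$$
computed from the first half. A minimizer exists because $\Sigma$ is finite, and ties are broken by a fixed rule. Compute $U(\mathcal P_{\hat m})$ from the second half. Then interchange the halves, and let $\hat\sigma^2$ be the average of the two results.

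To measure the quality of a partition, set $\mu_A=NP(X\in A)$ and $v_A=\operatorname{Var}(r(X)\mid X\in A)$, ignoring cells of probability zero, and let
$$\omega_A=\min(\mu_A,\mu_A^2),\qquad \Omega=\sum_A\omega_A,\qquad b(\mathcal P)=\frac1\Omega\sum_A\omega_Av_A .$$
In particular, $b(\mathcal P)\le\max_Av_A$.

**Theorem 1.** *There is an absolute constant $K_0$ with the following property. Suppose Assumptions 1 and 2 hold and $K\ge K_0$. Put*
$$\Delta_n=\inf_m\Big\{b(\mathcal P_m)+\frac{\sqrt{k_mL_m}+L_m}{N}\Big\}.$$
*Then, with $C$ depending only on $B$ and $K$,*
$$P\Big(\Big|\hat\sigma^2-\frac1n\sum_{i=1}^n\varepsilon_i^2\Big|>y\Delta_n\Big)\le C\Big(\Sigma+\frac1y\Big),\qquad y>0.$$
*In particular, (1.1) holds if $\Sigma\to0$ and $\Delta_n=o(n^{-1/2})$.*

The proof uses three lemmas about one half of the sample and one partition with at most $k$ cells.

**Lemma 1.** *We have $\Omega\ge\frac14\min(N,N^2/k)$. There are absolute constants $0<c_1\le1\le C_1$ such that, for all numbers $s_A\in[0,1]$ and $x>0$, each of the inequalities*
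$$c_1\sum_As_A\omega_A-x\le\sum_As_AM_A\le C_1\sum_As_A\omega_A+x\tag{2.1}$$
*fails with probability at most $e^{-x}$.*

**Proof.** If the $\mu_A$ with $\mu_A\ge1$ sum to at least $N/2$, then $\Omega\ge N/2$. Otherwise the remaining ones do, and the Cauchy–Schwarz inequality gives $\Omega\ge N^2/(4k)$.

Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983). Hence $E\prod_A\psi_A(N_A)\le\prod_AE\psi_A(N_A)$ for non-negative functions $\psi_A$ that are all non-decreasing or all non-increasing. By Markov's inequality it suffices to show, for $s\in[0,1]$, that
$$Ee^{sM_A}\le e^{C_1s\omega_A},\qquad Ee^{-sM_A}\le e^{-c_1s\omega_A}.$$

Write $\mu=\mu_A$. For $\mu\ge1$, the first bound follows from $Ee^{sN_A}\le\exp(\mu(e^s-1))$. For $\mu<1$ it follows from
$$Ee^{sM_A}-1\le\sum_{j\ge2}(e^{sj}-1)\mu^j/j!\le Cs\mu^2 .$$
For $\mu\ge4$, the second bound follows from $M_A\ge N_A-1$, which gives $Ee^{-sM_A}\le e^{s-s\mu/2}\le e^{-s\mu/4}$. For $\mu<4$ we use $Ee^{-sM_A}\le1-\frac s2P(N_A\ge2)$. The last probability increases with $\mu$, and for $\mu\le1$ it is at least $P(N_A=2)\ge\mu^2/(4e)$. □

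Put $k^*=\min(k,M)$. At most $k^*$ cells contain matched observations, and $N-M\le k$. Treating $k\le N$ and $k>N$ separately in the lower bound on $\Omega$, we obtain
$$\frac1M-\frac1N\le\frac{k^*}{M^2}\le\frac{Ck}{N^2}\qquad\text{on the event }\{M\ge c_1\Omega/2\}.\tag{2.2}$$
The left-hand side arises as follows. The average over the matched observations minus the average over all $N$ observations is a linear combination whose coefficients sum to zero and have sum of squares $1/M-1/N$.

**Lemma 2.** *Under Assumption 1, with $C$ depending only on $B$,*
$$E\Big|U(\mathcal P)-\frac1N\sum_{i=1}^N\varepsilon_i^2\Big|\le C\Big(b(\mathcal P)+\frac{\sqrt k}N\Big).$$

**Proof.** Given the covariates, the absolute difference has expectation at most $2\sigma^2+B^2/2$. By Lemma 1, the event $\{M<c_1\Omega/2\}$ has probability at most
$$e^{-c_1\Omega/2}\le C\min(1,1/\Omega)\le C\sqrt k/N .$$
On its complement we use the decomposition of Müller, Schick and Wefelmeyer (2003). With $r_i=r(X_i)$ and $V=\frac12\sum_{i,j}W_{ij}(r_i-r_j)^2$, the difference equals
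$$\Big(\frac1M\sum_{i\text{ matched}}\varepsilon_i^2-\frac1N\sum_i\varepsilon_i^2\Big)-\frac1M\sum_{i,j}W_{ij}\varepsilon_i\varepsilon_j+\frac2M\sum_i\varepsilon_i\sum_jW_{ij}(r_i-r_j)+\frac VM .$$
We have $\sum_{i,j} W_{ij}^2\le2k^*$ and $\sum_jW_{ij}\le1$. Given the covariates, the first three terms therefore have second moments at most $B^4k^*/M^2$, $4\sigma^4k^*/M^2$ and $8\sigma^2V/M^2$. Since $\sqrt V\le V+1$, the absolute difference has conditional expectation at most $C(\sqrt{k^*}+V)/M$.

Finally, $M_A\le\min\{N_A,N_A(N_A-1)\}$ gives $EM_A\le\omega_A$. Thus $EV=\sum_Av_AEM_A\le\Omega\,b(\mathcal P)$, and (2.2) completes the proof. □

**Lemma 3.** *Suppose Assumption 1 holds. There are a random variable $Q$ not depending on $\mathcal P$, an absolute constant $C_2$, and a constant $c_B>0$ depending only on $B$, such that the following holds. For $x\ge1$ and $\pi(x)=(\sqrt{kx}+x)/N$, with probability at least $1-C_2e^{-x}$,*
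$$c_B\,b(\mathcal P)-C_2\pi(x)\le S(\mathcal P)-Q\le C_2\,b(\mathcal P)+C_2\pi(x).$$

**Proof.** Let $\Phi$ be the standard normal distribution, and regard the complex space $L_2(\Phi)$ as a real Hilbert space. Let $Z_i$ be its element $t\mapsto e^{\mathrm itY_i}$. Then $\|Z_i\|=1$ and
$$\tfrac12\|Z_i-Z_j\|^2=1-e^{-(Y_i-Y_j)^2/2}.$$
Let $\varphi$ be the characteristic function of $\varepsilon$. The variable $e_i=Z_i-E(Z_i\mid X_i)$ is the function $e^{\mathrm itr(X_i)}(e^{\mathrm it\varepsilon_i}-\varphi(t))$, so $\|e_i\|$ depends only on $\varepsilon_i$. We take $Q=N^{-1}\sum_i\|e_i\|^2$.

Let $s_A\in[0,1]$ be the variance, in the Hilbert norm, of $E(Z_1\mid X_1)$ given $X_1\in A$. If $X$ and $X'$ are independent and conditioned to lie in $A$, then
$$s_A=E\int\big(1-\cos(t(r(X)-r(X')))\big)|\varphi(t)|^2\,d\Phi(t).$$
Hence $s_A\le v_A$. We have $|\varphi(t)|\ge1/2$ for $|t|\le1/B$, and $1-\cos z\ge z^2/4$ for $|z|\le1$. Hence $s_A$ is also at least $v_A$ times a positive constant depending only on $B$. With $\bar s=\sum_A\omega_As_A/\Omega$, it thus suffices to show that
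$$c\bar s-C\pi(x)\le S(\mathcal P)-Q\le C\bar s+C\pi(x)\tag{2.3}$$
with probability at least $1-Ce^{-x}$. Here and in the rest of the proof the constants are absolute.

Since $S(\mathcal P)$, $Q$ and $\bar s$ lie in $[0,4]$, we may assume $\pi(x)\le c_1/8$. Then $x/\Omega\le4\pi(x)\le c_1/2$ by Lemma 1. Put $T=\sum_As_AM_A$, and apply (2.1) to $M$ and to $T$. With probability at least $1-4e^{-x}$,
$$c_1\Omega/2\le M\le C\Omega,\qquad c\bar s-C\pi(x)\le T/M\le C\bar s+C\pi(x).\tag{2.4}$$

Now condition on the cells $A(1),\dots,A(N)$ containing $X_1,\dots,X_N$, and suppose that (2.4) holds. The observations remain independent, and the errors keep their distribution. Let $z_i$ be $Z_i$ minus its conditional mean. Then
$$S(\mathcal P)-Q=\frac{T+T_1-T_2}M+T_3,$$
where
$$T_1=\sum_{i\text{ matched}}\big(\|z_i\|^2-\|e_i\|^2-s_{A(i)}\big),\qquad T_2=\sum_{i,j}W_{ij}\langle z_i,z_j\rangle,\qquad T_3=\frac1M\sum_{i\text{ matched}}\|e_i\|^2-Q .$$
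Each of the next three bounds holds with conditional probability at least $1-2e^{-x}$.

The summands of $T_1$ are independent, centered and bounded. Their variances are at most $16E\|z_i-e_i\|^2=16s_{A(i)}$. Bernstein's inequality gives
$$|T_1|\le C(\sqrt{Tx}+x)\le T/2+Cx .$$

The term $T_2$ is a sum of at most $k^*$ independent centered contributions, one from each cell with $N_A\geq 2$. That of the cell $A$ is bounded in absolute value by $8+2\|\sum_{A(i)=A}z_i\|^2/N_A$. The norm of this sum has mean at most $\sqrt{N_A}$. By the bounded differences inequality, it exceeds $(1+y)\sqrt{N_A}$ with probability at most $e^{-y^2/2}$. The contributions therefore have uniformly exponential tails, and Bernstein's inequality gives
$$|T_2|\le C(\sqrt{k^*x}+x).$$

Hoeffding's inequality gives $|T_3|\le C\sqrt{x(1/M-1/N)}$. These three bounds, together with (2.2), (2.4) and $x/M\le C\pi(x)$, yield (2.3). □

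**Proof of Theorem 1.** Take $K_0=C_2+1$. Apply Lemma 3 to the first half and to each $\mathcal P_m$, with $x=L_m$. Outside an event of probability at most $C_2\Sigma$ we have, for every $m$,
$$c_Bb(\mathcal P_{\hat m})+\pi_{\hat m}\le S(\mathcal P_{\hat m})-Q+K\pi_{\hat m}\le S(\mathcal P_m)-Q+K\pi_m\le C_2b(\mathcal P_m)+(C_2+K)\pi_m .$$
Then $b(\mathcal P_{\hat m})+\sqrt{k_{\hat m}}/N\le C\Delta_n$. Condition on the first half, and apply Lemma 2 and Markov's inequality to the second. The same argument applies with the halves interchanged. If $n$ is odd, omitting the last observation changes the average of the squared errors by at most $2\sigma^2/n\le C\Delta_n$ in mean absolute value. □

**Remark 1.** Selecting a partition in order to estimate $r$ leads to the familiar term $(k_m+L_m)/N$. Theorem 1 replaces $k_m$ by $\sqrt{k_mL_m}$. This is the source of the gain over residual-based estimators: the cells must be learned, but the values of $r$ on them need not be.

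**Remark 2.** If $k\le N$, Lemma 1 gives $b(\mathcal P)\le4\sum_AP(X\in A)v_A$. Approximation of $r$ in mean square is then enough, and $r$ need not be continuous.

## 3. Construction of partitions

We now return to the class $\mathcal R$ and fix $K\ge K_0$.

**Assumption 3.** The covariate takes values in $[0,1]^d$, the function $r$ belongs to $\mathcal R$, and the error satisfies $E\varepsilon=0$ and $E\varepsilon^4\le B^4$.

This implies Assumption 1, possibly with a larger $B$. In the next theorem, "uniformly" refers to all regression functions, covariate distributions and error distributions that satisfy Assumption 3 with fixed $\beta,\gamma,q,H$ and $B$.

**Theorem 2.** *Suppose Assumption 3 holds.*

*(a) There is a family of partitions, depending on $n,d,\beta,\gamma$ and $q$, for which, uniformly,*
$$\hat\sigma^2=\frac1n\sum_{i=1}^n\varepsilon_i^2+O_p\big(n^{-4\beta/(4\beta+D)}\big).$$

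*(b) There is a family depending only on $n$ and $d$ for which the remainder is uniformly $O_p(n^{-a})$ for every $a<4\beta/(4\beta+D)$. This one estimator satisfies (1.1) whenever $\beta>D/4$.*

**Proof.** For a positive integer $\ell$, let $\mathcal P(\ell)$ be the partition of $[0,1]^d$ into $\ell^d$ equal cubes. Since $g$ is Lipschitz, $b(\mathcal P(\ell))\le C\ell^{-2\beta}$.

We also use the Kolmogorov–Tikhomirov entropy bound (van der Vaart and Wellner, 1996, Theorem 2.7.1). It provides a set $\mathcal N=\mathcal N(\gamma,q,\ell)\subset\mathcal G_\gamma^q$ with $\log|\mathcal N|\le C\ell^{d/\gamma}$ such that every $g\in\mathcal G_\gamma^q$ is within $1/\ell$ of some $\tilde g\in\mathcal N$, uniformly in each component. Let $\mathcal P(\ell,\tilde g)$ consist of the level sets of
$$x\mapsto\big(\lfloor\ell\tilde g_1(x)\rfloor,\dots,\lfloor\ell\tilde g_q(x)\rfloor\big).$$
It has at most $(2\ell+1)^q$ cells. If $\tilde g$ approximates the true index in the above sense, each component of $g$ varies by at most $3/\ell$ on a cell. Hence $b(\mathcal P(\ell,\tilde g))\le C\ell^{-2\beta}$.

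For (a), take $\ell=\lceil n^{2/(4\beta+D)}\rceil$. If $D=d$, use the single partition $\mathcal P(\ell)$. Nothing has to be selected, and Lemma 2 gives the result. If $D<d$, use all $\mathcal P(\ell,\tilde g)$ with $\tilde g\in\mathcal N$, each with $L=\log|\mathcal N|+\ell^{d/\gamma}$. Then $\Sigma\to0$ and
$$\Delta_n\le C\Big(\ell^{-2\beta}+\frac{\ell^{(q+d/\gamma)/2}+\ell^{d/\gamma}}n\Big)\le C\Big(\ell^{-2\beta}+\frac{\ell^{D/2}}n\Big)\le Cn^{-4\beta/(4\beta+D)} .$$
Now apply Theorem 1.

For (b), number the pairs $(\gamma',q')$, with rational $\gamma'\ge1$ and $1\le q'\le d$, by $i=1,2,\dots$. For every $\ell$, include $\mathcal P(\ell)$ with $L=\log(n\ell^2)$. For every $\ell$ and $i$, include all $\mathcal P(\ell,\tilde g)$ with $\tilde g\in\mathcal N(\gamma',q',\ell)$, each with
$$L=\log|\mathcal N(\gamma',q',\ell)|+i+\log(n\ell^2).$$
Then $\Sigma=O(1/n)$.

If $1\le\gamma'\le\gamma$, a fixed positive multiple of $\mathcal G_\gamma$ lies in $\mathcal G_{\gamma'}$, and the multiple can be absorbed into $f$. For rational $\gamma'$, the calculation in (a) therefore gives $\Delta_n\le Cn^{-4\beta/(4\beta+D')}\log n$, where $D'$ is $D$ computed at $\gamma'$. Since $D$ is continuous in $\gamma$, the assertion follows. □

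**Remark 3.** Theorem 1 also covers growing dimension. Let $X$ take values in $[0,1]^p$, and let $r$ be a Hölder function of $q$ unknown coordinates, with $q$, $H$ and $\beta\in(q/4,1]$ fixed. Use cubes in each set of $q$ coordinates, with $L=q\log p+\log n$. For $L\le n$, optimizing their side gives
$$\Delta_n\le C\big\{(\sqrt L/n)^{4\beta/(4\beta+q)}+L/n\big\}.$$
Thus (1.1) holds if $\log p=o(n^{\min\{1/2,\,1-q/(4\beta)\}})$, whatever the dependence between the coordinates.

## 4. Optimality of the exponent

**Theorem 3.** *Let $X$ be uniform on $[0,1]^d$, and let $a>4\beta/(4\beta+D)$. There is no sequence of estimators $T_n$ for which*
$$T_n=\frac1n\sum_{i=1}^n\varepsilon_i^2+O_p(n^{-a})\tag{4.1}$$
*uniformly over $r\in\mathcal R$ and centered normal errors with $\sigma^2\in[1/2,1]$. If $\beta<D/4$, there is also none with $T_n=\sigma^2+O_p(n^{-a})$ uniformly. In particular, no estimator is then uniformly root-$n$ consistent.*

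We use the second moment method; see Ingster and Suslina (2003). Priors that match normal moments are used for variance estimation by Wang, Brown, Cai and Levine (2008) and Shen et al. (2020). Aronow and Lopatto (2026) join local perturbations by weights whose squares sum to one, as we do in Case 1 below. The additional difficulty here is that the index must be random too. We must show that two independent draws of $f\circ g$ are nearly orthogonal, with exponential tails. For this we adapt the method of local nondeterminism, developed for Gaussian local times by Berman (1973) and Pitt (1978).

For $\alpha>\gamma$ and $s=\alpha+d/2$, consider the Gaussian field
$$u(x)=c_0\sum_{j\in\mathbb Z^d}(1+|j|^2)^{-s/2}\big(\zeta_j\cos(j\cdot x)+\zeta_j'\sin(j\cdot x)\big),$$
with independent standard normal coefficients. For $\alpha_0<\alpha$, the field $(1-\nabla^2)^{\alpha_0/2}u$ has bounded variance, so it almost surely lies in $L_p$ of the torus for every finite $p$. By Sobolev embedding, $u$ almost surely has a finite Hölder norm of order $\gamma$.

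Let $u_1,\dots,u_q$ be independent copies of $u$. Let $\mathcal E$ be the event that they all belong to $\mathcal G_\gamma$ and that $(u_1,\dots,u_q)$ has Lipschitz constant at most $1/2$ on $[0,1]^d$. Choose $c_0>0$ so small that $P(\mathcal E)\ge1/2$. Our random index is
$$g(x)=(x_1+u_1(x),\dots,x_q+u_q(x)),\quad\text{conditioned on }\mathcal E.\tag{4.2}$$
Then $g/2\in\mathcal G_\gamma^q$. The conditioning multiplies expectations of non-negative variables by at most two.

**Lemma 4.** *Let $x,\tilde x\in[0,1]^d$ and $0<\rho\le1$. Let $\mathcal F$ be generated by the values of the unconditioned field $u$ on a subset of $[0,1]^d$ at distance at least $\rho$ from $x$. Then, with $c$ depending only on $d$, $\alpha$ and $c_0$,*
$$\operatorname{Var}(u(x)\mid\mathcal F)\ge c\rho^{2\alpha},\qquad \operatorname{Var}(u(x)-u(\tilde x)\mid\mathcal F)\ge c\min(|x-\tilde x|,\rho)^2\rho^{2\alpha-2}.$$

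**Proof.** Let $\psi_0$ be smooth and supported in the open unit ball, and let $\psi=\psi_0((\cdot-x)/\rho)$, extended with period $2\pi$. Its Fourier coefficients satisfy $|\hat\psi(j)|\le C_p\rho^d(1+\rho|j|)^{-p}$ for every $p$. Hence
$$\sum_j(1+|j|^2)^s|\hat\psi(j)|^2\le C\rho^{-2\alpha}.$$
For a finitely supported signed measure $\mu$, the Cauchy–Schwarz inequality now gives
$$\operatorname{Var}\Big(\int u\,d\mu\Big)=c_0^2\sum_j(1+|j|^2)^{-s}\Big|\int e^{\mathrm ij\cdot z}d\mu(z)\Big|^2\ge c\rho^{2\alpha}\Big(\int\psi\,d\mu\Big)^2 .$$

A Gaussian conditional variance is the infimum of the variances obtained by subtracting finite linear combinations of the conditioning values. Such a subtraction does not change $\int\psi\,d\mu$.

For the first assertion, and for the second if $|x-\tilde x|>\rho/2$, take $\psi_0$ supported in the ball of radius $1/2$ with $\psi_0(0)=1$. If $0<|x-\tilde x|\le\rho/2$, take $\psi_0(z)$ to be $z\cdot(\tilde x-x)/|\tilde x-x|$ times a fixed cutoff that equals one on that ball. Then $\psi(\tilde x)-\psi(x)=|\tilde x-x|/\rho$. □

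We shall also use an elementary bound. Let $\rho(x)$ be the smaller of one and the distance from $x$ to a given set of at most $2p$ points, where $p\ge1$. Then
$$\int_{[0,1]^d}\rho(x)^{-\theta}dx\le C_\theta\,p,\qquad 0\le\theta<d.\tag{4.3}$$
Indeed, the integrand is at most $1+\sum_z|x-z|^{-\theta}$, with $z$ running through the given points.

Let $h_j$ denote the Hermite polynomials with leading coefficient one that are orthogonal under the standard normal distribution.

**Lemma 5.** *Fix an integer $J\ge2$ and $0<\kappa<D/2$. One can choose $\alpha>\gamma$ in (4.2) and a random function $w$ on $\mathbb R^q$, independent of $g$, with the following properties.*

*(i) The function $w$ is bounded and Lipschitz, with non-random constants.*

*(ii) $Eh_j(w(y))=0$ for all $y$ and $j=1,\dots,J$.*

*(iii) Let $(w',g')$ be an independent copy of $(w,g)$, and put*
$$I_j=\int_{[0,1]^d}h_j\big(w(\ell g(x))\big)\,h_j\big(w'(\ell g'(x))\big)\,dx .$$
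*Then $Ee^{\lambda I_j}\le C$ for $j=1,\dots,J$, all sufficiently large real $\ell$, and $0\le\lambda\le\ell^\kappa$.*

**Proof.** We need a distribution $\nu$ on a compact interval that has the first $J$ standard normal moments and dominates a positive multiple of Lebesgue measure on that interval. Start from the Gauss–Hermite quadrature rule with $J+1$ nodes, whose weights are positive. Add a small multiple of Lebesgue measure on an interval containing the nodes. Restore the moments of orders $0,\dots,J$ by changing the weights. This is possible because the Vandermonde matrix is invertible, and the weights stay positive if the multiple is small.

*Case 1: $d/\gamma\le q$.* Here $D=\min(d,q+d/\gamma)$. If $d=q$, take $\theta=0$. Otherwise take $0\le\theta<\min(d-q,d/\gamma)$ with $q+\theta>2\kappa$. Choose $\alpha>\gamma$ with $\alpha\theta<d$. Since $\theta\le q$, we have, uniformly in $0\le\lambda\le\ell^\kappa$,
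$$\lambda^2\ell^{-q-\theta}\to0,\qquad \lambda\ell^{-q}\to0.\tag{4.4}$$

Let $\chi$ be smooth and supported in $(-1,1)^q$, with $\sum_{b\in\mathbb Z^q}\chi(y-b)^2=1$. Put
$$w(y)=\sum_b\xi_b\chi(y-b),$$
where the $\xi_b$ are independent with distribution $\nu$. Then (i) holds. The first $J$ moments of $w(y)$ are the same as if the $\xi_b$ were standard normal, which gives (ii).

Fix $g$ and $g'$. Let $Q_b=b+[0,1)^q$, and let $P_{bb'}$ be the volume of the set
$$\{x:\ \ell g(x)\in Q_b,\ \ell g'(x)\in Q_{b'}\}.$$
Let $G_{bb'}$ be the contribution of this set to $I_j$, so that $|G_{bb'}|\le CP_{bb'}$.

If $x$ and $\tilde x$ have the same last $d-q$ coordinates, then $|g(x)-g(\tilde x)|\ge|x-\tilde x|/2$. On each such section, the inverse image under $g$ of a cube of side $2/\ell$ therefore has $q$-dimensional volume at most $C\ell^{-q}$. The same holds for $g'$. So all row and column sums of $(P_{bb'})$ are at most $C\ell^{-q}$. Every submatrix $G$ of $(G_{bb'})$ thus has operator norm at most $C\ell^{-q}$ and squared Frobenius norm at most $C\Gamma$, where
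$$\Gamma=\iint\mathbf 1\big[|g(x)-g(\tilde x)|_\infty\le1/\ell\big]\,\mathbf 1\big[|g'(x)-g'(\tilde x)|_\infty\le1/\ell\big]\,dx\,d\tilde x .$$

Split the indices $b$, and likewise $b'$, into $2^q$ classes according to the parities of their coordinates. Within a class, the restrictions of $w$ to the cubes $Q_b$ are independent. By (ii), $G_{bb'}$ is centered given $w$, and also given $w'$. For one pair of classes and $t\ge0$, two symmetrizations therefore give
$$E\exp\Big(t\sum G_{bb'}\Big)\le E\exp\Big(4t\sum\eta_b\eta'_{b'}G_{bb'}\Big),$$
with independent random signs $\eta_b,\eta'_{b'}$.

Given $G$, the right-hand expectation does not decrease when the signs are replaced by standard normal variables, because $\cosh z\le e^{z^2/2}$. It then equals $\det(\mathrm{Id}-16t^2G^\top G)^{-1/2}$. This is at most $\exp(16t^2\|G\|_F^2)$ if $4t\|G\|\le1/2$. Hölder's inequality over the $4^q$ pairs of classes and (4.4) now give, for large $\ell$,
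$$E(e^{\lambda I_j}\mid g,g')\le e^{C\lambda^2\Gamma}.\tag{4.5}$$

Keep $g$ fixed, and drop the conditioning on $\mathcal E$ from the distribution of $g'$. Write $E\Gamma^p$ as an integral over $p$ pairs of points. Let $(x,\tilde x)$ be the last pair, and define $\rho(x)$ from the points of the preceding pairs. Given the values of $g'$ at those points, the $q$ components of $g'(x)-g'(\tilde x)$ are independent and normal. By Lemma 4, their standard deviations are at least $c|x-\tilde x|\rho(x)^\alpha$. Since $\theta\le q$, the conditional probability that they all lie in $[-1/\ell,1/\ell]$ is at most
$$C\big(\ell\,|x-\tilde x|\,\rho(x)^\alpha\big)^{-\theta}.$$

Integrate this over those $\tilde x$ with $|g(x)-g(\tilde x)|_\infty\le1/\ell$. For $d>q$, bound $|x-\tilde x|$ from below by the distance in the last $d-q$ coordinates, and use the volume bound on sections and $\theta<d-q$. For $d=q$, use the volume bound alone. In both cases the integral is at most $C\ell^{-q-\theta}\rho(x)^{-\alpha\theta}$. By (4.3),
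$$E\Gamma^p\le Cp\,\ell^{-q-\theta}E\Gamma^{p-1},\qquad\text{and hence}\qquad E\Gamma^p\le p!\,(C\ell^{-q-\theta})^p .$$
Summing the exponential series and using (4.4) and (4.5) proves (iii).

*Case 2: $d/\gamma>q$.* Here $D=d\min(2,\gamma)/\gamma$. Choose $\gamma<\alpha<\alpha'$ and $0\le\theta<d\min(1,\alpha-1)$ such that $(d+\theta)/\alpha'>2\kappa$. Put $\delta=1/\lceil\ell^{1/\alpha'}\rceil$. Then $\ell\delta^\alpha$ grows like a positive power of $\ell$, and
$$\ell^{2\kappa}\delta^{d+\theta}\to0,\qquad \ell^\kappa\delta^d\to0.\tag{4.6}$$

The quantile function of $\nu$ is Lipschitz. Let $w_0(z)$ be its value at $|z|/\pi$ for $|z|\le\pi$, and extend $w_0$ with period $2\pi$. Put $w(y)=w_0(y_1+\vartheta)$, with $\vartheta$ uniform on $[0,2\pi]$. Then (i) and (ii) hold. The function $h_j\circ w_0$ is Lipschitz and has mean zero. Its Fourier coefficients $a_m$ are therefore absolutely summable, and $a_0=0$.

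Drop the conditioning on $\mathcal E$ from the distribution of $g$, write $u=u_1$, and condition on $w$, $w'$ and $g'$. Then
$$I_j=\sum_{m,m'\ne0}|a_ma_{m'}|\operatorname{Re}\int e^{\mathrm i(m\ell u(x)+\phi_{mm'}(x))}dx$$
with fixed real functions $\phi_{mm'}$. By Jensen's inequality it suffices to show that
$$E\exp(\lambda\operatorname{Re}V)\le C,\qquad V=\int_{[0,1]^d}e^{\mathrm i(tu(x)+\phi(x))}dx,\tag{4.7}$$
uniformly in real measurable $\phi$, in $|t|\ge\ell$, and in $\lambda$ between zero and a fixed multiple of $\ell^\kappa$.

Divide $[0,1]^d$ into cubes $A$ of side $\delta$. Let $V_A$ be the contribution of $A$ to $V$, and now put $\Gamma=\sum_A|V_A|^2$. Split the cubes into $2^d$ parity classes. Two cubes of one class are at least $\delta$ apart. By Lemma 4, the conditional mean of $V_A$, given $u$ on any collection of other cubes of its class, has modulus at most $\delta^d\exp(-c\ell^2\delta^{2\alpha})$.

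Put $z_A=2^{d+1}\lambda\operatorname{Re}V_A$. By (4.6), $|z_A|\le1/2$ for large $\ell$, so that $e^{z_A-z_A^2}\le1+z_A$. Successive conditioning within one class gives, for large $\ell$,
$$E\exp\sum_A(z_A-z_A^2)\le E\prod_A(1+z_A)\le\exp\big(C\lambda e^{-c\ell^2\delta^{2\alpha}}\big)\le2 .$$
By the Cauchy–Schwarz inequality, $E\exp(\frac12\sum_Az_A)\le(2E\exp\sum_Az_A^2)^{1/2}$. Hölder's inequality over the classes yields
$$E\exp(\lambda\operatorname{Re}V)\le\big(2Ee^{C\lambda^2\Gamma}\big)^{1/2}.\tag{4.8}$$

To bound $E\Gamma^p$, fix cubes $A_1,\dots,A_{p-1}$. Let $\mathcal F$ be generated by $u$ on these cubes, and define $\rho(x)$ from their centers. For every cube $A$,
$$E(|V_A|^2\mid\mathcal F)\le\int_A\int_A\exp\Big(-\frac{\ell^2}2\operatorname{Var}(u(x)-u(\tilde x)\mid\mathcal F)\Big)d\tilde x\,dx .$$
If $\rho(x)<2\sqrt d\,\delta$, we bound the inner integral by $\delta^d$. Otherwise $x$ is at least $\rho(x)/2$ away from the fixed cubes, and $|x-\tilde x|\le\rho(x)/2$. Lemma 4 and $\ell\ge\delta^{-\alpha}$ then bound the inner integral by
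$$C\big(\ell\rho(x)^{\alpha-1}\big)^{-d}\le C\delta^d\big(\delta/\rho(x)\big)^{(\alpha-1)d}.$$
In both cases it is at most $C\delta^d(\delta/\rho(x))^\theta$. Summing over $A$ and using (4.3), we get $E(\Gamma\mid\mathcal F)\le Cp\,\delta^{d+\theta}$.

Multiply by the non-negative $\mathcal F$-measurable variable $\prod_{i<p}|V_{A_i}|^2$, take expectations, and sum over $A_1,\dots,A_{p-1}$. Induction gives
$$E\Gamma^p\le p!\,(C\delta^{d+\theta})^p .$$
Together with (4.6) and (4.8), this proves (4.7). □

**Proof of Theorem 3.** Choose $\tilde a$ with $4\beta/(4\beta+D)<\tilde a<\min(a,1)$, and put $v=n^{-\tilde a}$. Choose $J\ge2$ with $nv^{J+1}\to0$, and $\kappa$ with
$$2\beta(1-\tilde a)/\tilde a<\kappa<D/2 .$$
Take $w$ and $g$ from Lemma 5, and set
$$r(x)=\sqrt v\,w(\ell g(x)),\qquad \ell=c_2v^{-1/(2\beta)} .$$
This function has index $g/2$ and link $y\mapsto\sqrt v\,w(2\ell y)$. By Lemma 5(i), the link is Hölder with exponent $\beta$ and constant at most $C\sqrt v\,\ell^\beta=Cc_2^\beta$. Thus $r\in\mathcal R$ if $c_2$ is small. Moreover, $Jnv\le\ell^\kappa$ and $v\le 1/2$ for large $n$.

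Let $P_0$ be the distribution of the data for the zero regression function and standard normal errors. Let $P_1$ be their distribution when $r$ is drawn as above and the errors are normal with variance $1-v$.

By Mehler's formula, the density of $N(\sqrt v\,z,1-v)$ with respect to $N(0,1)$ is $\sum_{j\ge0}v^{j/2}h_j(z)h_j(\cdot)/j!$. Orthogonality therefore gives
$$\int\Big(\frac{dP_1}{dP_0}\Big)^2dP_0=E\Big(1+\sum_{j\ge1}\frac{v^j}{j!}I_j\Big)^n\le E\exp\Big(n\sum_{j\ge1}\frac{v^j}{j!}I_j\Big).$$
By Cramér's inequality $|h_j(z)|\le C\sqrt{j!}\,e^{z^2/4}$, the terms with $j>J$ contribute $O(nv^{J+1})$ to the exponent. Hölder's inequality over $j=1,\dots,J$ and Lemma 5(iii) now show that the right-hand side is bounded. Hence events whose $P_0$-probability tends to zero also have $P_1$-probability tending to zero.

Suppose (4.1) holds uniformly. Then $T_n=n^{-1}\sum_iY_i^2+o_p(v)$ under $P_0$, and hence under $P_1$. By uniformity, we also have $T_n=n^{-1}\sum_i\varepsilon_i^2+o_p(v)$ in the mixture defining $P_1$. Subtracting, we obtain
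$$\frac1n\sum_{i=1}^nr(X_i)^2+\frac2n\sum_{i=1}^nr(X_i)\varepsilon_i=o_p(v).$$
The second term is $O_p(\sqrt{v/n})=o_p(v)$. So $(nv)^{-1}\sum_ir(X_i)^2$ tends to zero in probability. But this variable is bounded, and it has mean one by Lemma 5(ii) with $j=2$. This contradiction proves the first assertion.

If $T_n=\sigma^2+O_p(n^{-a})$ uniformly, then (4.1) holds with $\min(a,1/2)$ in place of $a$. For $\beta<D/4$ this number still exceeds $4\beta/(4\beta+D)$, and the second assertion follows from the first. □
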